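# Intermittent Encryption with Privacy at Every Moment and in Every Direction: A Relative-Entropy Law for Data-Independent Linear Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the innovation sequence of a steady-state Kalman filter must be encrypted if privacy is required at every moment and in every direction. Hu et al. showed that encrypting a random fraction $\alpha$ of the packets moves the eavesdropper's *expected* error covariance a fraction $\alpha$ of the way from the user's covariance to the open-loop one. Here that covariance is required as a lower bound without any averaging. All data-independent linear encryption strategies are admitted, including those with time-varying encryption matrices. Let $m$ be the number of outputs, let $h$ be the sum of $\log|\lambda|^{-2}$ over the stable modes excited by the innovations, and let $d$ be the binary relative entropy. A threshold strategy shows that the least encryption rate is at most the largest $\varsigma\le1$ with $d(\varsigma\|\alpha)\le h/m$, whatever the state dimension. For every finite positive value of $h/m$, stable time-invariant systems are constructed whose least rates tend to this bound as $m\to\infty$, so it is the exact worst case. For each single-output system with $0<h<\infty$, the bound is within a factor of two of the least rate, and a rate below one is possible if and only if $\alpha<e^{-h}$. As $h\to0$, the worst excess of the least rate over $\alpha$ among stable single-output systems has order $\sqrt h$.

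## I. Introduction

A wireless sensor can be overheard, and encrypting all of its packets may take more energy than it has. Schedules that balance these two concerns were derived in [1] and [2]. Shang and Chen [3] reduced the cost by encrypting only some components of a linearly transformed innovation. Hu, Chen, Weng, Wang and Yu [4] reduced it further by applying this scheme intermittently. When the whole innovation is encrypted with probability $\varsigma$, they found that
$$\mathbb E[P_{k|k}]=(1-\varsigma)P^s_{k|k}+\varsigma\,\mathrm{Cov}(x_k),\tag{1}$$
where $P_{k|k}$ and $P^s_{k|k}$ are the error covariances of the eavesdropper and the user. For stable systems, their periodic strategies give the same steady state after averaging over a period. For unstable systems, they made the total mean squared error (MSE) unbounded.

These guarantees concern an average or a trace. An eavesdropper who knows the schedule can wait for a favorable moment, and may care about a single linear function of the state. Individual directions were recently studied in [5], where measurements of an unstable system are encrypted so that a directional MSE diverges. State-secrecy codes [6] bring the error of the stable states to its open-loop value asymptotically, but they recode every packet. To our knowledge, the cost of turning (1) into a guarantee for all moments and directions has not been determined.

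This is also a sparsification problem. Building on the barrier method of [7], the actuator schedules of [8] approximate a Gramian at one terminal time. Online row sampling [9], [10] approximates every partial sum of a sequence of rank-one matrices, and the sample count in [9] is optimal up to a constant factor. However, it rescales the selected terms, whereas an innovation component can only be hidden or revealed.

For a steady-state filter and data-independent linear strategies, this paper proves the following.

- A threshold strategy meets the guarantee at a rate governed by a relative entropy, for stable and unstable systems alike (Theorem 1).
- For every single-output system with $0<h<\infty$, this rate is at most twice the optimum. The levels attainable without permanent encryption are found exactly (Theorem 2).
- Among all systems with a given $h/m\in(0,\infty)$, the relative-entropy rate is the exact worst case, even if a new encryption matrix may be chosen at each moment (Theorem 3). The examples have a growing number of outputs.
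- For stable single-output systems and $h\to0$, the worst excess over the rate in (1) is found within an asymptotic factor of two (Theorem 4).

**Notations:** Inequalities between symmetric matrices refer to the positive semi-definite order. $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. $\mathbb Z_n$ denotes the integers modulo $n$. The number of cycles of a permutation $\pi$ is $\#\pi$, and $NC(q)$ is the set of noncrossing partitions of $\{1,\dots,q\}$. The binary relative entropy is
$$d(\varsigma\|\alpha)\triangleq\varsigma\log\frac{\varsigma}{\alpha}+(1-\varsigma)\log\frac{1-\varsigma}{1-\alpha}.$$

## II. Preliminary

### A. System Description

We use the model of [4]:
$$x_k=Ax_{k-1}+Bw_{k-1},\qquad z_k=Cx_k+v_k,\tag{2}$$
with $x_k\in\mathbb R^n$ and $z_k\in\mathbb R^m$. The initial state and the white noises are independent and Gaussian, with covariances $P_{0|0}$, $Q>0$ and $R>0$. We assume stabilizability of $(A,B)$, detectability of $(C,A)$ and full row rank of $C$.

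The sensor runs a Kalman filter with estimate $x^s_{k|k}$ and innovation $\varepsilon_k$. Its steady-state prediction and filtering covariances are $P^s_-$ and $P^s_+$. The following assumption is in force throughout.

**Assumption 1.** The filter starts in steady state, that is, $P_{0|0}=P^s_+$.

Put $V\triangleq CP^s_-C^T+R$, $\nu_k\triangleq V^{-1/2}\varepsilon_k$ and $G\triangleq P^s_-C^TV^{-1/2}$. The $\nu_k$ are independent standard Gaussian vectors [11], and
$$x^s_{k|k}=Ax^s_{k-1|k-1}+G\nu_k.\tag{3}$$
We exclude the trivial case $G=0$. Define
$$h\triangleq\sum_{|\lambda|<1}\log\frac1{|\lambda|^2}\in[0,\infty],\tag{4}$$
where $\lambda$ runs, with multiplicity, over the eigenvalues of $A$ on the reachable subspace of $(A,G)$. If $A$ is stable and $(A,G)$ is reachable, then $e^{-h}=(\det A)^2$.

### B. Linear Encryption Scheme

At moment $k$ the sensor uses a non-singular matrix $\tilde S_k=[\bar S_k;S_k]$, where $\bar S_k$ has $\bar m_k\in\{0,\dots,m\}$ rows. It encrypts $\bar S_k\varepsilon_k$ and sends $S_k\varepsilon_k$ as plaintext. The user recovers $\varepsilon_k$.

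As in [4], the eavesdropper knows the model and the matrices but learns nothing from the ciphertext. Its error covariance is
$$P_{k|k}=\mathrm{Cov}(x_k\mid S_1\varepsilon_1,\dots,S_k\varepsilon_k).$$

### C. Intermittent Strategies

A *strategy* is any sequence $(\bar m_k,\tilde S_k)_{k\ge1}$ fixed independently of the data. Its *rate* is the long-run fraction of encrypted scalars,
$$\limsup_{N\to\infty}\frac1{mN}\sum_{k=1}^N\bar m_k.$$
The encryption consumption of [4] is $m$ times the rate.

**Definition 1.** Let $0<\alpha<1$. A strategy has *level* $\alpha$ if
$$P_{k|k}\ge(1-\alpha)P^s_++\alpha\,\mathrm{Cov}(x_k)\quad\text{for all }k\ge1.\tag{5}$$
The infimum of the rates of such strategies is denoted by $\varsigma^*(\alpha)$.

We will compare $\varsigma^*(\alpha)$ with the two functions
$$\overline\varsigma(\eta,\alpha)\triangleq\max\{\varsigma\in[\alpha,1]:d(\varsigma\|\alpha)\le\eta\},\qquad
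\underline\varsigma(h,\alpha)\triangleq\frac{h}{\log\left(1+\frac{e^h-1}{\alpha}\right)}.$$

*Remark 1.* The deterministic and single strategies of [4] are strategies in this sense. So is every realization of a random schedule that is public and independent of the data, including the stochastic strategy of [4]. Schedules triggered by the data and codes that mix innovations from different moments are not covered.

## III. Main Results

Four elementary lemmas come first.

**Lemma 1.** Let $\Pi_k$ be the orthogonal projection onto $\mathrm{Ker}(S_kV^{1/2})$, which has rank $\bar m_k$. Every sequence of orthogonal projections arises from a strategy. Moreover, $P_{k|k}=P^s_++D_k$ and $\mathrm{Cov}(x_k)=P^s_++\Sigma_k$, where $D_0=\Sigma_0=0$ and
$$D_k=AD_{k-1}A^T+G\Pi_kG^T,\qquad \Sigma_k=A\Sigma_{k-1}A^T+GG^T.$$
Hence (5) says that $X_k\triangleq D_k-\alpha\Sigma_k\ge0$ for all $k$, and
$$X_k=AX_{k-1}A^T+G(\Pi_k-\alpha I)G^T.\tag{6}$$

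**Proof:** Given in Appendix A. $\square$

**Lemma 2.** The value $\varsigma^*(\alpha)$ is unchanged if (5) is required only for large $k$. It is also unchanged if only periodic strategies are allowed. If $A$ is stable and a periodic strategy of level $\alpha$ is extended periodically to $\mathbb Z$, then
$$Y_k\triangleq\sum_{j\ge0}A^jG(\Pi_{k-j}-\alpha I)G^T(A^j)^T\ge0\quad\text{for all }k\in\mathbb Z.\tag{7}$$

**Proof:** Given in Appendix B. $\square$

**Lemma 3.** For every stable $A$ and every $G_0$ of full column rank, some system (2) has $G=G_0/\sqrt2$.

**Proof:** Given in Appendix C. $\square$

Scaling $G$ changes neither $h$ nor $\varsigma^*$. We may therefore specify examples by the pair $(A,G)$.

**Lemma 4.** For $0<\theta<1/\alpha$ and $0\le\varsigma\le1$, let
$$\Gamma(\theta,\varsigma)\triangleq\varsigma\log(1+(1-\alpha)\theta)+(1-\varsigma)\log(1-\alpha\theta).$$
Then $\Gamma(\theta,\varsigma)\le d(\varsigma\|\alpha)$, with equality when $\theta=\frac{\varsigma-\alpha}{\alpha(1-\alpha)}$.

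**Proof:** With $p=\alpha(1+(1-\alpha)\theta)\in(0,1)$, one has $\Gamma(\theta,\varsigma)=d(\varsigma\|\alpha)-d(\varsigma\|p)$. $\square$

The range of $X_k$ lies in the reachable subspace of $(A,G)$. In Sections III-A and III-B we restrict to that subspace, so $(A,G)$ is reachable and $n$ denotes its dimension.

### A. Threshold Intermittent Strategy

Let $g_1,\dots,g_m$ be the columns of $G$, and fix $\theta\in(0,1/\alpha)$. The threshold strategy encrypts everything for $k\le n$. At a moment $k>n$ it sets $X=AX_{k-1}A^T$. Then, for $i=1,\dots,m$ in turn, it sets
$$\varsigma_{k,i}=\begin{cases}1,&g_i^TX^{-1}g_i>\theta,\\0,&\text{otherwise},\end{cases}\qquad X\leftarrow X+(\varsigma_{k,i}-\alpha)g_ig_i^T.\tag{8}$$
The $i$th component of $\nu_k$ is encrypted exactly when $\varsigma_{k,i}=1$. By (6), the final value of $X$ is $X_k$. No measurement enters the test.

**Theorem 1:** Under Assumption 1, let $\alpha<u<1$ satisfy $d(u\|\alpha)\ge h/m$, and take $\theta=\frac{u-\alpha}{\alpha(1-\alpha)}$. Then (8) is well defined, has level $\alpha$, and has rate at most $u$. Consequently, every system (2) satisfies
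$$\varsigma^*(\alpha)\le\overline\varsigma(h/m,\alpha)\le\alpha+\sqrt{h/(2m)}.\tag{9}$$

**Proof:** The hypothesis forces $h<\infty$, so $A$ is invertible. For $k\le n$ one has $X_k=(1-\alpha)\Sigma_k\ge0$, and $X_n>0$ by reachability.

Suppose $X>0$ before an update in (8), and write $t=g_i^TX^{-1}g_i$. The update multiplies $\det X$ by $1+(\varsigma_{k,i}-\alpha)t$. This factor is at least $1+(1-\alpha)\theta$ when $\varsigma_{k,i}=1$, and at least $1-\alpha\theta>0$ otherwise. A symmetric rank-one update of a positive definite matrix has at most one nonpositive eigenvalue. Since the determinant stays positive, $X$ stays positive definite. Thus the strategy is well defined and has level $\alpha$.

Let $\hat\varsigma_N$ be the fraction of ones among the $\varsigma_{k,i}$ with $n<k\le N$. Multiplying the factors gives
$$\log\det X_N\ge\log\det X_n+(N-n)\big(2\log|\det A|+m\Gamma(\theta,\hat\varsigma_N)\big).\tag{10}$$
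On the other hand, $X_N\le\Sigma_N$. In a complex Jordan basis of $A$, the diagonal entry of $\Sigma_N$ belonging to an eigenvalue $\lambda$ is $O(N^{2n}\max\{1,|\lambda|\}^{2N})$. Hadamard's inequality therefore gives
$$\log\det X_N\le2N\sum_{|\lambda|>1}\log|\lambda|+O(\log N).\tag{11}$$
Comparing (10) with (11) and using Lemma 4, we get
$$\limsup_N\Gamma(\theta,\hat\varsigma_N)\le h/m\le d(u\|\alpha)=\Gamma(\theta,u).$$
The function $\Gamma(\theta,\cdot)$ is affine and strictly increasing, so the rate is at most $u$.

If $\overline\varsigma(h/m,\alpha)<1$, every $u$ strictly between that value and $1$ is admissible. This gives the first inequality in (9), which is trivial otherwise. The second follows from Pinsker's inequality $d(\varsigma\|\alpha)\ge2(\varsigma-\alpha)^2$. $\square$

*Remark 2.* Keeping a matrix above a barrier is the idea of [7], and counting selections through the growth of a determinant is used in [9]. The function $\Gamma$ is Kelly's growth rate for bets at fixed odds [12]. Here they combine to give a rule that needs no weights and whose constant is optimal, as Theorem 3 shows.

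### B. Lower Bound for a Given System

**Theorem 2:** Under Assumption 1, suppose that $0<h<\infty$. The following statements hold.

1. For any number of outputs, $m\,\varsigma^*(\alpha)\ge\underline\varsigma(h,\alpha)$.
2. If $m=1$, then
$$\underline\varsigma(h,\alpha)\le\varsigma^*(\alpha)\le\overline\varsigma(h,\alpha)\le2\underline\varsigma(h,\alpha).\tag{12}$$
3. If $m=1$ and $\alpha<e^{-h}$, then $\varsigma^*(\alpha)<1$. If $m=1$ and $\alpha\ge e^{-h}$, every packet must be encrypted.
4. If $n=m=1$ and $1/\underline\varsigma(h,\alpha)$ is an integer, then $\varsigma^*(\alpha)=\underline\varsigma(h,\alpha)$.

**Proof:** For the lower bounds, project onto the stable invariant subspace of $A$ along the complementary one. This preserves reachability, the value $h$ and the inequalities $X_k\ge0$. We may thus take $A$ stable. Choose coordinates in which $\lim_k\Sigma_k=I$. Then
$$AA^T+GG^T=I,\qquad\Sigma_k=I-A^k(A^k)^T,\qquad(\det A)^2=e^{-h}.\tag{13}$$

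1) Let $H=A^{-1}G$. By (13), $\det(I+HH^T)=e^h$, so $\|H\|^2\le e^h-1$. Fix $0<\alpha'<\alpha$. A strategy of level $\alpha$ has $D_{k-1}\ge\alpha'I$ for all large $k$. For these $k$,
$$\frac{\det D_k}{\det D_{k-1}}=e^{-h}\det(I+\Pi_kH^TD_{k-1}^{-1}H\Pi_k)\le e^{-h}\Big(1+\frac{e^h-1}{\alpha'}\Big)^{\bar m_k}.$$
Since $\det D_k$ stays bounded away from zero,
$$\liminf_N\frac1N\sum_{k\le N}\bar m_k\ge\underline\varsigma(h,\alpha').$$
Now let $\alpha'\uparrow\alpha$.

2) Only the last inequality remains. For $\theta=(1-e^{-h})/\alpha$, substitution gives
$$\Gamma(\theta,\varsigma)=-h+\varsigma\log\Big(1+\frac{e^h-1}{\alpha}\Big).$$
At $\varsigma=\overline\varsigma(h,\alpha)$, Lemma 4 bounds the left side by $h$. This is the required inequality.

3) If $\alpha<e^{-h}$, then $d(1\|\alpha)=\log(1/\alpha)>h$, so $\overline\varsigma(h,\alpha)<1$. If $\alpha\ge e^{-h}$, then (13) gives $\|G\|^2=1-e^{-h}\ge1-\alpha$ and $\Sigma_k<I$. A plaintext packet at moment $k$ implies $D_k\le\Sigma_k-GG^T$. Hence
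$$G^TX_kG\le(1-\alpha)G^T\Sigma_kG-\|G\|^4<0,$$
and (5) fails.

4) Let $L=1/\underline\varsigma(h,\alpha)$, so that $\alpha=(e^h-1)/(e^{Lh}-1)$. Encrypt at $k=1,L+1,2L+1,\dots$. For $1\le k\le L$,
$$X_k=G^2e^{-(k-1)h}\Big(1-\alpha\frac{e^{kh}-1}{e^h-1}\Big)\ge0.$$
The identity $X_{L+j}=A^{2j}X_L+X_j$ extends this to all $k$. $\square$

**Corollary 1:** For every system (2) satisfying Assumption 1 with $0<h<\infty$,
$$m\,\varsigma^*(\alpha)=(1+o(1))\frac{h}{\log(1/\alpha)}\qquad(\alpha\to0).$$

**Proof:** Theorem 2 gives the lower estimate. For the upper one, use $d(u\|\alpha)\ge u(\log(u/\alpha)-1)$. For any $\epsilon>0$ and all small $\alpha$, this shows that $u=(1+\epsilon)h/(m\log(1/\alpha))$ is admissible in Theorem 1. $\square$

*Remark 3.* In these systems a small consumption $\mu$ can secure only the level $e^{-(1+o(1))h/\mu}$, although the averaged guarantee (1) is linear in $\mu$.

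### C. The Exact Worst Case

We now construct systems for which (9) cannot be improved. Their state matrix is a damped cyclic shift. The columns of $G$ are supported on sets that are evenly spread and satisfy no short additive relation.

**Lemma 5.** For every $m\ge2$ there are a prime $n$, an integer $M\ge2^m$ and disjoint sets $\mathcal S_1,\dots,\mathcal S_m\subset\mathbb Z_n$ of size $M$ with the following properties.

- (a) For $q\le m$, two sums of $q$ elements of $\mathcal S\triangleq\bigcup_a\mathcal S_a$ are equal only if their summands agree up to order. Repeated summands are allowed.
- (b) For every $a$ and every nonzero $t\in\mathbb Z_n$, one has $\big|M^{-1}\sum_{\sigma\in\mathcal S_a}e^{2\pi\mathrm i\sigma t/n}\big|\le2^{-m}$.

**Proof:** Given in Appendix D. $\square$

Fix $\eta\in(0,\infty)$. Let $Z$ be the cyclic shift on $\mathbb R^{\mathbb Z_n}$ that sends the $y$th basis vector to the $(y+1)$th, and put
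$$A=rZ,\qquad r=e^{-m\eta/(2n)},\qquad G=M^{-1/2}[\mathbf 1_{\mathcal S_1},\dots,\mathbf 1_{\mathcal S_m}].\tag{14}$$
The columns of $G$ are orthonormal. Since $n$ is prime, no nonempty proper subset of the $n$th roots of unity sums to zero. Thus no Fourier coefficient of $\mathbf 1_{\mathcal S_1}$ vanishes. It follows that $(A,G)$ is reachable and $h=m\eta$. Also $m/n\to0$, and therefore
$$\frac mn\sum_{j=0}^{n-1}r^{2j}\to\frac1\eta\qquad(m\to\infty).\tag{15}$$

Two known facts from free probability will be used.

- **(F1)** ([13]; [14, Lecture 23]) Let $\gamma$ be the cycle $(1,2,\dots,q)$. Every permutation $\pi$ of $\{1,\dots,q\}$ satisfies $\#\pi+\#(\pi\gamma^{-1})\le q+1$. Equality holds exactly when the cycles of $\pi$ are the blocks of a noncrossing partition, each traversed in increasing order.
- **(F2)** ([14, Lectures 11 and 12]) Suppose a compactly supported probability measure $\mathcal F$ has $q$th moment $\sum_{\pi\in NC(q)}\prod_{J\in\pi}c_{|J|}$ for every $q$. Then $\theta(\omega)=\int(x-\omega)^{-1}d\mathcal F(x)$ satisfies $1+\omega\theta=-\sum_{l\ge1}c_l(-\theta)^l$ for large $|\omega|$.

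The next lemma holds for arbitrary matrices $T_j$, including ones chosen with knowledge of the sets $\mathcal S_a$. This is why it applies to every strategy.

**Lemma 6.** For each large $m$, let $T_0,\dots,T_{n-1}\in\mathbb R^{m\times m}$ be symmetric with $\|T_j\|\le r^{2j}$. Put
$$Y=\sum_{j=0}^{n-1}Z^jGT_jG^TZ^{-j},\qquad c^{(m)}_l=\frac1n\sum_{j=0}^{n-1}\mathrm{Tr}(T_j^l).$$
Then for every fixed $q$,
$$\frac1n\mathrm{Tr}(Y^q)-\sum_{\pi\in NC(q)}\prod_{J\in\pi}c^{(m)}_{|J|}\to0\qquad(m\to\infty).$$

**Proof:** Given in Appendix E. $\square$

**Theorem 3:** Under Assumption 1, for all $\eta\in(0,\infty)$ and $\alpha\in(0,1)$, the stable systems (14) satisfy $\varsigma^*(\alpha)\to\overline\varsigma(\eta,\alpha)$ as $m\to\infty$. Hence
$$\sup\varsigma^*(\alpha)=\overline\varsigma(\eta,\alpha),$$
where the supremum is over all systems (2), of all dimensions $n$ and $m$, with $h/m=\eta$.

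**Proof:** Theorem 1 supplies the upper bound. Fix $u$ with $\alpha<u<\overline\varsigma(\eta,\alpha)$. Then $u<1$ and $d(u\|\alpha)<\eta$. Suppose that $\varsigma^*(\alpha)<u$ for infinitely many $m$. For each such $m$, Lemma 2 provides a periodic strategy of level $\alpha$ and rate $\hat\varsigma\le u$.

1) *Choice of the moment.* A function on $\mathbb Z$ with increments $\phi(k)-\phi(k-1)=\bar m_k/m-\hat\varsigma$ is periodic. Choose $k$ at which it is smallest, as in the classical cycle lemma. Then $\xi_j\triangleq\bar m_{k-j}/m$ satisfies
$$\sum_{j<N}\xi_j\le uN\quad\text{for all }N\ge1.$$
Along a subsequence of $m$, the step functions $t\mapsto\xi_{\lfloor nt/m\rfloor}$ converge weak-$*$ in $L^\infty[0,\infty)$. Their limit $\xi$ satisfies
$$0\le\xi\le1,\qquad\int_0^t\xi(s)\,ds\le ut\quad\text{for all }t\ge0.\tag{16}$$

2) *The spectrum at that moment.* The matrix $Y_k\ge0$ in (7) has the form in Lemma 6, with
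$$T_j=\sum_{i\ge0}r^{2(j+in)}(\Pi_{k-j-in}-\alpha I).$$
The terms with $i\ge1$ have total norm at most $r^{2j}/(e^{m\eta}-1)$. Since $\|\Pi_{k-j}-\alpha I\|\le\max\{\alpha,1-\alpha\}<1$, we have $\|T_j\|\le r^{2j}$ for large $m$. By (15),
$$c_l^{(m)}=\frac mn\sum_{j<n}r^{2jl}\big[\xi_j(1-\alpha)^l+(1-\xi_j)(-\alpha)^l\big]+o(1).$$
Therefore $c_l^{(m)}$ converges to
$$c_l=\int_0^\infty e^{-l\eta t}\big[\xi(t)(1-\alpha)^l+(1-\xi(t))(-\alpha)^l\big]dt.\tag{17}$$

By Lemma 6, the $q$th moment of the eigenvalue distribution of $Y_k$ tends to $\sum_{\pi\in NC(q)}\prod_{J\in\pi}c_{|J|}$. These limits grow at most exponentially in $q$, because $|c_l|\le1/\eta$ and $|NC(q)|\le4^q$. By the method of moments, the eigenvalue distributions converge to a compactly supported probability measure $\mathcal F$ with these moments. Since $Y_k\ge0$, it is supported on $[0,\infty)$.

3) *The contradiction.* On $(-\infty,0)$, the function $\theta(\omega)=\int(x-\omega)^{-1}d\mathcal F(x)$ is analytic, positive and increasing. It tends to zero at $-\infty$. Let $\psi(x)=x/(1+x)$. For very negative $\omega$, (F2) and (17) give
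$$1+\omega\theta=\int_0^\infty\Big[\xi(t)\,\psi\big((1-\alpha)\theta e^{-\eta t}\big)+(1-\xi(t))\,\psi\big(-\alpha\theta e^{-\eta t}\big)\Big]dt.\tag{18}$$
The right side is analytic in $\theta\in(0,1/\alpha)$. Hence (18) holds for all
$$\omega<\omega_0\triangleq\sup\{\omega<0:\theta(\omega)<1/\alpha\}.$$

The coefficient of $\xi(t)$ in (18) is $\psi((1-\alpha)\theta e^{-\eta t})-\psi(-\alpha\theta e^{-\eta t})$. It decreases in $t$ and decays exponentially. By (16) and integration by parts, replacing $\xi$ with the constant $u$ cannot decrease the integral. Moreover,
$$\int_0^\infty\psi(xe^{-\eta t})\,dt=\frac{\log(1+x)}\eta\qquad(x>-1).$$
Together with Lemma 4, this gives
$$1+\omega\theta(\omega)\le\frac{\Gamma(\theta(\omega),u)}{\eta}\le\frac{d(u\|\alpha)}{\eta}\qquad(\omega<\omega_0).\tag{19}$$

If $\omega_0<0$, then $\theta(\omega)\uparrow1/\alpha$ as $\omega\uparrow\omega_0$. Since $u<1$, the middle term of (19) would tend to $-\infty$ while the left side stays bounded. So $\omega_0=0$, and $\theta<1/\alpha$ on the whole negative axis. Letting $\omega\uparrow0$ in (19) gives $\eta\le d(u\|\alpha)$, contrary to the choice of $u$. $\square$

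### D. Single-Output Systems with Slow Stable Modes

For fixed $\alpha$ and $h\to0$, the lower bound in (12) is $\alpha+O(h)$, whereas $\overline\varsigma(h,\alpha)-\alpha$ has order $\sqrt h$. The next theorem shows that this gap reflects a real difference between systems.

**Theorem 4:** Under Assumption 1, let $0<h<\infty$ and $v=\alpha(1-\alpha)$. Let $W$ be the supremum of $\varsigma^*(\alpha)-\alpha$ over the stable single-output systems with this value of $h$. The following statements hold.

1. For every $c\ge h$, one has $W(W+c)(1+h/c)\ge vh/2$.
2. For fixed $\alpha$ and $h\to0$,
$$\big(\tfrac12-o(1)\big)\sqrt{2vh}\le W\le(1+o(1))\sqrt{2vh}.$$
3. A stable system with $n=m=1$ has $\varsigma^*(\alpha)-\alpha\le h$.

**Proof:** Given in Appendix F. $\square$

## IV. Discussion on Practical Issues

### A. Comparison with stochastic and periodic strategies

Suppose $h>0$ and packets are encrypted independently with probability $\varsigma<1$. Work on the stable part in the coordinates (13). After $t$ consecutive plaintext packets, $D_k\le A^t(A^t)^T$. Runs of every length recur almost surely, while $\Sigma_k\to I$. So for every $\alpha>0$, the inequality in (5) almost surely fails infinitely often.

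A periodic strategy can fail too if it ignores the dynamics. Take a decision function of period $L$ that leaves some packet in plaintext. Let $A$ be $r$ times the cyclic shift on $\mathbb Z_L$, with $0<r<1$, and let $G$ be a basis vector. Then $D_k$ has a zero diagonal entry at every moment, although $\Sigma_k>0$ for $k\ge L$. The eavesdropper always estimates one coordinate as well as the user does, and $h=L\log r^{-2}$ can be arbitrarily small.

### B. Implementation

The decisions in (8) can be computed offline. By Appendix B, repeating the first $L$ of them gives a periodic strategy of level $\alpha$. Its rate is at most $u+o(1)$ as $L\to\infty$, so the sensor needs only a stored table.

The proofs of Theorems 1 and 2 use only the recursion (6). They therefore also cover switching one fixed encryption matrix with $\bar m=1$ on and off, as in [4]. If its projection is $\varphi\varphi^T$ with $G\varphi\ne0$, apply the single-output statements to $(A,G\varphi)$. The level is then measured against permanent use of that matrix.

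## V. Numerical Example

The table evaluates (12) at $\alpha=0.2$, rounded to three decimals. Each row applies to every single-output system with the stated $h$. For comparison, the averaged guarantee (1) needs rate $0.2$ in every row.

| $h$ | necessary rate $\underline\varsigma$ | sufficient rate $\overline\varsigma$ |
|---|---|---|
| 0.01 | 0.204 | 0.258 |
| 0.1 | 0.237 | 0.395 |
| 0.4 | 0.322 | 0.610 |

For finite $h\ge\log5$, Theorem 2 requires every packet to be encrypted.

The stable mass-spring example of [4] has $m=2$, sampling period $0.1$ and a continuous-time state matrix of trace $-2$. Thus $\det A=e^{-0.2}$ and $h\le0.4$. Since $d(0.49\|0.2)>0.2$, Theorem 1 secures level $0.2$ while encrypting at most 49% of the scalars.

## VI. Conclusion

For a steady-state filter and data-independent linear encryption, the stable modes control the price of making the averaged guarantee of [4] hold at all moments and in all directions. Over systems with a given $h/m\in(0,\infty)$, the worst-case rate is exactly the largest $\varsigma\le1$ with $d(\varsigma\|\alpha)\le h/m$. For every single-output system with $0<h<\infty$, this rate is within a factor of two of the optimum. The exact worst case for a fixed number of outputs is not settled here: Theorem 3 lets $m$ grow, and Theorem 4 leaves a factor of two in the excess rate for $m=1$.

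## Appendix

### A. Proof of Lemma 1

Observing $S_j\varepsilon_j=S_jV^{1/2}\nu_j$ is equivalent to observing $(I-\Pi_j)\nu_j$. Any subspace can be made the kernel of $S_jV^{1/2}$. By (3),
$$x_k-\mathbb E[x_k]=(x_k-x^s_{k|k})+\sum_{j=1}^kA^{k-j}G\Pi_j\nu_j+\sum_{j=1}^kA^{k-j}G(I-\Pi_j)\nu_j.$$
The filtering error has covariance $P^s_+$. This error and the vectors $\Pi_j\nu_j$ and $(I-\Pi_j)\nu_j$, $j\le k$, are mutually independent. Conditioning on the plaintext therefore removes exactly the last sum. This gives both covariance formulas. $\square$

### B. Proof of Lemma 2

Suppose $X_k\ge0$ for $k>k_0$. Replace $\Pi_1,\dots,\Pi_{k_0}$ by $I$. This decreases no $X_k$, makes $X_k\ge0$ for $k\le k_0$, and leaves the rate unchanged.

Next, take a strategy of level $\alpha$ and repeat its first $L$ projections periodically. For the new strategy, (6) gives
$$X_{L+j}=A^jX_L(A^j)^T+X_j.$$
By induction it has level $\alpha$. The upper limit of the rates of these periodic strategies, as $L\to\infty$, is the original rate.

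Finally, if $A$ is stable, then $Y_k=\lim_{i\to\infty}X_{k+iL}\ge0$. $\square$

### C. Proof of Lemma 3

Let $P=\sum_{j\ge0}A^j(I+G_0G_0^T)(A^j)^T$, so that $G_0^TP^{-1}G_0\le I$. Choose
$$B=I,\quad C=G_0^TP^{-1},\quad R=2I-G_0^TP^{-1}G_0,\quad Q=I+G_0G_0^T+\tfrac12AG_0G_0^TA^T.$$
Then $Q>0$, $R>0$ and $C$ has full row rank. Stability of $A$ gives stabilizability and detectability.

We have $CPC^T+R=2I$, $PC^T=G_0$ and $P=A(P-\frac12G_0G_0^T)A^T+Q$. So $P$ is the unique positive semi-definite solution $P^s_-$ of the filter's Riccati equation, and $G=G_0/\sqrt2$. $\square$

### D. Proof of Lemma 5

Fix $m$, take a large prime $n$, and let $M=\lceil(\log n)^2\rceil$. Draw $mM$ independent uniform elements of $\mathbb Z_n$, assigning $M$ of them to each set.

For $n>m$, each nontrivial equation between two sums of $q\le m$ draws has probability $1/n$. The case $q=1$ covers coincidences between draws. Hence distinctness and (a) fail with probability at most $m(mM)^{2m}/n$.

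Property (b) is the Alon–Roichman phenomenon [15]. Hoeffding's inequality, applied to real and imaginary parts, bounds its failure probability by $4mn\exp(-4^{-m-1}M)$. Both bounds tend to zero as $n\to\infty$, while $M\to\infty$. $\square$

### E. Proof of Lemma 6

Let $m\ge q$. Write $a(\sigma)$ for the index of the set containing $\sigma\in\mathcal S$, and read the subscript of $T_j$ modulo $n$. All entries of $T_j$ have absolute value at most one.

1) *Reduction to permutations.* The $(y,y')$ entry of $Y$ is the sum of $M^{-1}T_j(a(\sigma),a(\sigma'))$ over all $j,\sigma,\sigma'$ with $y=j+\sigma$ and $y'=j+\sigma'$. Consequently
$$\mathrm{Tr}(Y^q)=M^{-q}\sum_{y\in\mathbb Z_n}\ \sum_{\substack{\sigma,\sigma'\in\mathcal S^q\\ \sum\sigma_i=\sum\sigma_i'}}\ \prod_{i=1}^qT_{j_i}(a(\sigma_i),a(\sigma_i')),$$
where $j_i=y-\sum_{t\le i}\sigma_t+\sum_{t<i}\sigma'_t$.

By (a), $\sigma_i'=\sigma_{\pi(i)}$ for a permutation $\pi$. This permutation is unique unless $\sigma$ has a repeated entry, which happens for at most $q^2(mM)^{q-1}$ tuples. Up to an error $q!\,q^2m^{q-1}/M=o(1)$, the quantity $\frac1n\mathrm{Tr}(Y^q)$ therefore equals
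$$\sum_\pi\sum_{a_1,\dots,a_q}\mathbb E\prod_{i=1}^qT_{j_i}(a_i,a_{\pi(i)}),\qquad j_i=y-\sum_{t\le i}\sigma_t+\sum_{t<i}\sigma_{\pi(t)}.\tag{20}$$
Here $y$ is uniform on $\mathbb Z_n$, each $\sigma_i$ is uniform on $\mathcal S_{a_i}$, and all are independent.

2) *Replacement by uniform variables.* The coefficient of $\sigma_i$ in $j_l$ is $\mathbf 1\{\pi^{-1}(i)<l\}-\mathbf 1\{i\le l\}$. As $l$ varies, it cannot take both values $1$ and $-1$. With the other $\sigma_t$ fixed, the product in (20) thus has the form $f_1(y)f_2(y\pm\sigma_i)$, where $|f_1|,|f_2|\le1$.

By Fourier expansion, (b), the Cauchy–Schwarz inequality and Parseval's identity, making $\sigma_i$ uniform on $\mathbb Z_n$ changes the expectation by at most $2^{-m}$. Doing this for each $i$ changes (20) by at most $q!\,m^qq\,2^{-m}=o(1)$.

The law of $(j_1,\dots,j_q)$ now does not depend on $a_1,\dots,a_q$. Summing over these indices turns the term of $\pi$ into
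$$\mathbb E\prod_{\text{cycles }(i,\pi(i),\dots)}\mathrm{Tr}\big(T_{j_i}T_{j_{\pi(i)}}\cdots\big).\tag{21}$$

3) *A rank count.* The vector $(j_1,\dots,j_q)$ is uniform on the image of a linear map $\mathbb Z_n^{q+1}\to\mathbb Z_n^q$. The kernel is given by $y=\sigma_1$ and $\sigma_{\pi(i)}=\sigma_{i+1}$ for $i<q$. Summing the latter equations gives $\sigma_{\pi(q)}=\sigma_1$ as well. So the kernel has dimension $\#(\pi\gamma^{-1})$, and the rank is $q+1-\#(\pi\gamma^{-1})$.

If the inequality in (F1) is strict, the rank is at least $\#\pi+1$. Then some $\#\pi+1$ of the $j_i$ are independent and uniform. By (15), the absolute value of (21) is at most
$$m^{\#\pi}\Big(\frac1n\sum_{j<n}r^{2j}\Big)^{\#\pi+1}=O(1/m).$$

Otherwise $\pi$ is noncrossing and the rank is $\#\pi$. Whenever $i<\pi(i)$, the indices strictly between $i$ and $\pi(i)$ are permuted among themselves. Then (20) gives $j_{\pi(i)}=j_i$, so $j_i$ is constant on each cycle. By the rank count, the values on different cycles are independent and uniform. Hence (21) equals $\prod_{J\in\pi}c^{(m)}_{|J|}$. $\square$

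### F. Proof of Theorem 4

1) We use a local test vector, in the manner of Alon–Boppana bounds; see [16] for their use in sparsification. For integers $M\ge1$ and $b\ge2$, set
$$r=e^{-h/(2M+2)},\qquad N_0=b^{M+2},\qquad N_i=N_0-b^i\quad(1\le i\le M).$$
Let $(A,G)$ be a reachable single-input pair with characteristic polynomial $\chi(\lambda)=\prod_{i=0}^M(\lambda^{N_i}-r)$. It is stable, and $(\det A)^2=e^{-h}$.

As $\varphi$ ranges over $\mathbb R^n$, the sequences $f(j)=\varphi^TA^jG$ give all solutions of the recurrence with characteristic polynomial $\chi$. For $0\le y<N_i$, one solution is the *line* $f_{i,y}$. It equals $r^p$ at its $p$th point $y+pN_i$, $p\ge0$, and vanishes elsewhere.

Take a periodic strategy of level $\alpha$ and rate $\alpha+\delta$. Put $s_k=\bar m_k-\alpha$, and let $\langle\cdot\rangle$ denote the average over a period in $k$. By (7), every solution $f$ satisfies
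$$\sum_{j\ge0}s_{k-j}f(j)^2\ge0.\tag{22}$$
In particular, with $\ell=1/(1-r^2)$,
$$F_i(k)\triangleq\sum_{p\ge0}r^{2p}s_{k-pN_i}\ge0,\qquad\langle F_i\rangle=\delta\ell.$$
So $\delta\ge0$. Also $M/\ell\le h$, so $\beta\triangleq c\ell\ge M$.

*Intersections.* Consider the central line $f_{0,0}$ and the lines $f_{i,tb^i}$ for $1\le i\le M$ and $0\le t<b$. The $p$th point of $f_{i,tb^i}$ is $pN_0+(t-p)b^i$. Thus its $t$th point is $tN_0$, which is also the $t$th point of the central line.

Suppose two distinct lines of this family share a point whose indices $p,p'$ are both below $b$. The offsets from $pN_0$ and $p'N_0$ are smaller than $N_0/2$ in absolute value, so $p=p'$ and the offsets agree. Distinct lines with the same $i$ have different offsets. For different $i$, divisibility by $b$ forces both offsets to be zero, and the central line always has offset zero. The common point is therefore one of the points $tN_0$ just described.

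Every other common point has index at least $b$ on one of the two lines. Such points contribute at most $2r^b/(1-r)$ to the sum of the product of the two lines.

*The test vector.* Apply (22) to
$$f=f_{0,0}-\sum_{t<b}\sum_{i=1}^Ma_{t,i}f_{i,tb^i},\qquad a_{t,i}=\frac{r^{2t}s_{k-tN_0}}{F_i(k-tb^i)+\beta}.$$
Since $|a_{t,i}|\le1$, the other common points contribute at most $2(1+Mb)^2r^b/(1-r)$. This is $o(1)$ as $b\to\infty$ with $M$ fixed, uniformly in $k$ and in the strategy.

At the points $tN_0$, the cross terms between noncentral lines total at most $M\sum a_{t,i}^2\le\beta\sum a_{t,i}^2$. Hence
$$0\le F_0(k)-2\sum_{t,i}r^{2t}s_{k-tN_0}a_{t,i}+\sum_{t,i}\big(F_i(k-tb^i)+\beta\big)a_{t,i}^2+o(1).$$
Substitute $a_{t,i}$, average over $k$, and shift $k$ by $tb^i$ in each term. Extending the sum to all $t\ge0$ costs $o(1)$ and gives
$$\delta\ell\ge\sum_{i=1}^M\Big\langle\frac{\sum_{t\ge0}r^{4t}s_{k-tN_i}^2}{F_i(k)+\beta}\Big\rangle-o(1).\tag{23}$$

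*Estimating the average.* Since $s_k\in\{-\alpha,1-\alpha\}$, we have $s_k^2=v+(1-2\alpha)s_k$. The identity $s_k=F_i(k)-r^2F_i(k-N_i)$ gives
$$\sum_{t\ge0}r^{4t}s_{k-tN_i}=F_i(k)-(r^2-r^4)\sum_{t\ge1}r^{4(t-1)}F_i(k-tN_i).$$
This is a difference of two nonnegative functions, each with mean at most $\delta\ell$. So the part $(1-2\alpha)s$ contributes at least $-\delta\ell/\beta=-\delta/c$ to each average in (23).

By Jensen's inequality and $1/(1-r^4)\ge\ell/2$, the part $v$ contributes at least $v/(2(\delta+c))$. Using $M/\ell\le h$, we obtain
$$\delta\Big(1+\frac hc\Big)\ge\frac M\ell\cdot\frac{v}{2(\delta+c)}-o(1).$$
By Lemma 2 and continuity, this holds with $\delta=\varsigma^*(\alpha)-\alpha$. By monotonicity, it holds with $\delta=W$. Let $b\to\infty$ and then $M\to\infty$, so that $M/\ell\to h$. Statement 1 follows.

2) For $h\le1$, take $c=h^{3/4}$. Statement 1 gives
$$(W+h^{3/4})^2\ge\frac{vh}{2(1+h^{1/4})},$$
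which yields the lower estimate. The upper one follows from (9) and $d(\alpha+\delta\|\alpha)\sim\delta^2/(2v)$ as $\delta\to0$.

3) Scale so that $G=1$, and encrypt exactly when $e^{-h}X_{k-1}<\alpha$. Induction gives $0\le X_k\le1$. Summing $\bar m_k-\alpha=X_k-e^{-h}X_{k-1}$ shows that the rate is at most $\alpha+1-e^{-h}\le\alpha+h$. $\square$
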